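\documentclass[12pt]{amsart}
\usepackage{amsfonts,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Hm}{\mathcal{H}^{n-1}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\allowdisplaybreaks

\title[Trace logarithmic Sobolev inequalities]{Best constants and
stability in the trace logarithmic Sobolev inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine all the constants for which Meckes's doubly homogeneous
$L_p$ trace logarithmic Sobolev inequality holds on every bounded open
set in $\R^n$ with finite boundary area. For $p>1$ we find the extremal
functions, prove a quadratic stability estimate in $L_1$, and show that
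the ball is an extremal domain exactly when the boundary constant is at
least the one in Meckes's inequality.
\end{abstract}

\maketitle

\section{Introduction}\label{S:Intro}

Throughout, $|\cdot|$ stands for both the Euclidean norm and Lebesgue
measure on $\R^n$, $B_r$ is the open ball of radius $r$ about the origin,
and $\omega_n=|B_1|$. A {\em domain} is a nonempty bounded open set
$\Omega$, not necessarily connected, whose boundary has finite Hausdorff
measure $\Hm$. Bounded open sets with locally Lipschitz boundary are
examples. Boundary integrals are taken with respect to $\Hm$, and
$R=(|\Omega|/\omega_n)^{1/n}$. The letter $f$ denotes a Lipschitz
(equivalently, locally Lipschitz) function on $\overline\Omega$. Except
in one remark on the case $p=1$, we assume $1<p<\infty$ and write
$q=\frac{p}{p-1}$.

The {\em entropy} of $g\ge0$ with respect to the uniform probability
measure on $\Omega$ is
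$$\Ent_\Omega(g)=\frac1{|\Omega|}\int_\Omega g
  \log\left(\frac{|\Omega|\,g}{\int_\Omega g}\right).$$
For $a,b>0$, the {\em trace logarithmic Sobolev constant}
$c_\Omega(a,b)$ is the smallest real number $c$ such that
\begin{equation}\label{E:TLSI}
\Ent_\Omega(|f|^p)\le\frac1{|\Omega|}\left(aR^p\int_\Omega|\nabla f|^p
  +bR\int_{\partial\Omega}|f|^p+c\int_\Omega|f|^p\right)
\end{equation}
for every $f$. We put $C(a,b)=\sup_\Omega c_\Omega(a,b)$. In this
notation, Meckes \cite[Proposition 3]{Meckes} proved that (\ref{E:TLSI})
holds on all Lipschitz domains with
\begin{equation}\label{E:Meckes}
a=\left(\frac{p-1}{n+q}\right)^{p-1},\qquad b=1,\qquad c=0.
\end{equation}
Inequality (\ref{E:TLSI}) is unaffected by dilating $\Omega$ or
multiplying $f$ by a constant. It therefore suffices to consider
{\em normalized} pairs $(\Omega,f)$, for which $|\Omega|=\omega_n$ and
$\rho=|f|^p$ has integral $1$ over $\Omega$. For such pairs
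(\ref{E:TLSI}) reads
$$\int_\Omega\rho\log\rho+\log\omega_n\le
  a\int_\Omega|\nabla f|^p+b\int_{\partial\Omega}\rho+c.$$

The purpose of this paper is to compute $C(a,b)$ for all $a,b>0$. This
is done in the next section (Theorem \ref{T:Main}). It shows in
particular that (\ref{E:Meckes}) is never optimal, and that with $c=0$
the boundary constant can be any $b>1/e$, but no smaller. In Section
\ref{S:Stability} we prove that the deficit in the sharp inequality
controls the square of the $L_1$ distance from $\rho$ to an extremal,
uniformly over all domains. In the last section we show that the ball is
an extremal domain if and only if $b\ge1$, recover the Faber--Krahn
inequality for the Robin $p$-Laplacian as a limiting case, and extend the
inequality to manifolds with a Euclidean-type isoperimetric inequality.

\section{The best constants}\label{S:Constants}

We begin with what is known. On all of $\R^n$ the sharp $L_p$ logarithmic
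Sobolev inequality has the extremal densities $e^{-\kappa|x|^q}$, up to
normalization \cite{DD,Gentil}. Mass transportation proofs of
inequalities of this kind go back to \cite{Cordero,CNV}; for trace
versions on half-spaces see \cite{BCFGG,Zugmeyer}. The closest work to
ours after \cite{Meckes} is that of Maggi and Villani \cite{MV1,MV2}.
They obtain trace inequalities on general domains by transporting to a
whole-space extremal truncated to a ball, and \cite{MV2} includes
logarithmic Sobolev inequalities. From now on let
$$\kappa=(p-1)a^{1-q},\qquad\mbox{that is,}\qquad
  a=\left(\frac{p-1}{\kappa}\right)^{p-1}.$$
In our notation, that choice of target gives the bound
\begin{equation}\label{E:MV}
C(a,b)\le-n-\log\left(\frac1{\omega_n}\int_{B_b}e^{-\kappa|x|^q}\,dx\right),
\end{equation}
for which we claim no novelty. When $b>1$, however, the target $B_b$ has
larger volume than a normalized domain, and (\ref{E:MV}) is not sharp.

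In that range the volume constraint matters, and the question becomes a
Faber--Krahn problem with Robin boundary condition and logarithmic
nonlinearity. The corresponding problem for the first eigenvalue was
solved by a level set method \cite{Bossel,Daners,BD,DF}, and Bucur and
Giacomini \cite{BG} treated a range of power nonlinearities by free
discontinuity methods. We are not aware of an earlier solution for the
entropy. The extremals turn out not to be truncated whole-space
extremals. They are built from the following function.

\begin{lemma}\label{T:ODE}
If $\kappa>0$ and $b>1$, there is exactly one nondecreasing function
$w\in C^1[0,1]\cap C^2(0,1]$ such that
\begin{equation}\label{E:ODE}
\left(w'+\frac{n-1}{r}\,w\right)'=q\kappa\,(r+w)^{q-1}w'
\end{equation}
on $(0,1]$, $w(0)=0$, and $w(1)=b-1$. It satisfies $w'\ge w'(0)>0$.
\end{lemma}

For $b\le1$ we set $w\equiv0$, which also solves (\ref{E:ODE}). In both
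cases let $\ell=\min\{b,1\}$ and $\gamma=w'(0)$, so that $\ell+w(1)=b$,
and define
$$V(r)=q\kappa\int_0^r(s+w(s))^{q-1}\,ds,\qquad
  Z=\int_{B_\ell}e^{-V(|x|)}\,dx,$$
$$\rho_0(x)=\frac1Z\,e^{-V(|x|)}\,1_{B_\ell}(x).$$

\begin{thm}\label{T:Main}
For all $n\ge1$, $p>1$, and $a,b>0$,
$$C(a,b)=-n(1+\gamma)-\log\frac{Z}{\omega_n}.$$
With $c=C(a,b)$, equality holds in (\ref{E:TLSI}) for $f=\rho_0^{1/p}$ on
$\Omega$, where $\Omega=B_1$ if $b\ge1$, and $\Omega$ is the union of
$B_b$ and a distant ball of volume $(1-b^n)\omega_n$ if $b<1$.
\end{thm}

Taking $c=0$, we obtain all inequalities of the form considered in
\cite{Meckes}.

\begin{cor}\label{T:Pairs}
Let $p>1$. Inequality (\ref{E:TLSI}) holds with $c=0$ on every domain if
and only if $b>1/e$ and $a\ge a_*(b)$, where $a_*(b)$ is the unique zero
of $C(\cdot,b)$. The function $a_*$ is strictly decreasing. For
$1/e<b\le1$ we have $a_*(b)=\left(\frac{p-1}{\kappa_*}\right)^{p-1}$,
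where $\kappa_*$ solves
\begin{equation}\label{E:kappa}
n\int_0^b r^{n-1}e^{-\kappa_* r^q}\,dr=e^{-n}.
\end{equation}
\end{cor}

The average of $|x|^q$ over $B_1$ is $\frac{n}{n+q}$. Jensen's inequality
thus gives $\kappa_*>n+q$ when $b=1$, so (\ref{E:Meckes}) is improved for
every $n$ and $p$. For fixed $t>0$, the $n$th root of
$n\int_0^br^{n-1}e^{-tnr^q}dr$ tends to $\max_{r\le b}re^{-tr^q}$. Hence
for fixed $p$ and $1/e<b\le1$,
$$\lim_{n\to\infty}\frac{\kappa_*}{n}=\max_{0<r\le b}\frac{1+\log r}{r^q},$$
and $a_*(b)\sim e^{-1}(p/n)^{p-1}$ when $e^{-1/p}\le b\le1$. For $p=2$,
for example, the two constants in (\ref{E:Meckes}) can be multiplied
simultaneously by $2/e+o(1)$ and $e^{-1/2}$.

For $b\ge1$ the extremal domain is a ball, so the constants cannot be
improved even for convex bodies. For $b>1$, Theorem \ref{T:Main} is
strictly stronger than (\ref{E:MV}). To see this, make the radial change
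of variables $r\mapsto r+w(r)$, and use $1+t<e^t$ for $t>0$ together with
(\ref{E:D}) below. Writing $r=|x|$,
$$\int_{B_b}e^{-\kappa|y|^q}\,dy
 =\int_{B_1}e^{-\kappa(r+w)^q}(1+w')\left(1+\frac wr\right)^{n-1}dx
 <e^{n\gamma}Z.$$

The case $p=1$ is elementary. For a normalized pair let
$h=\int_\Omega\rho\log\rho+\log\omega_n\ge0$. The sharp $L_1$ Sobolev
inequality and Jensen's inequality give
$$\int_\Omega|\nabla\rho|+\int_{\partial\Omega}\rho
 \ge n\omega_n^{1/n}\|\rho\|_{L_{n/(n-1)}(\Omega)}\ge ne^{h/n}.$$
So $C(a,b)\le\sup_{h\ge0}(h-mne^{h/n})$, where $m=\min\{a,b\}$. The
normalized indicator of $B_{\min\{m,1\}}$ shows that equality holds: take
this ball to be a component of $\Omega$ if $b\le a$, and approximate its
indicator by compactly supported functions otherwise. Thus for $p=1$,
$C(a,b)$ is $-n(1+\log m)$ if $m\le1$ and $-nm$ if $m\ge1$, and $c=0$ is
admissible exactly when $m\ge1/e$.

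We turn to the proofs. The idea is to split the radial field of length
$r+w(r)$ associated with $\rho_0$ into two parts. The part $r$ is carried
over to $\Omega$ by the Brenier map, as in \cite{Meckes,MV1}. The part
$w$ is carried over along the level sets of $f$, as in the method of
Bossel and Daners. Lemma \ref{T:Pointwise}, which rests on the
monotonicity of $w$, allows the two parts to be recombined without loss.

\begin{proof}[Proof of Lemma \ref{T:ODE}]
For $g\in C[0,1]$, the only solution in $C^1[0,1]\cap C^2(0,1]$ of
$(w'+\frac{n-1}{r}w)'=g$ with $w(0)=0$ and $w'(0)=\gamma$ is
$w(r)=\gamma r+\frac1n\int_0^r(r-s^nr^{1-n})g(s)\,ds$. Its derivative is
$$w'(r)=\gamma+\int_0^rk(r,s)g(s)\,ds,\qquad
  k(r,s)=\frac{1+(n-1)(s/r)^n}{n}\in(0,1].$$
For $0\le\gamma\le b$ and continuous $v\ge0$, define
$$T_\gamma v(r)=\gamma+q\kappa\int_0^rk(r,s)
  \min\left\{b,\ s+\int_0^sv\right\}^{q-1}v(s)\,ds.$$
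With $L=q\kappa b^{q-1}$, the map $T_\gamma$ preserves order and sends
the set $\mathcal X=\{v\in C[0,1]:0\le v(r)\le be^{Lr}\}$ into itself.
Since $(s+\int_0^sv)^{q-1}=s^{q-1}(1+\frac1s\int_0^sv)^{q-1}$, there is
an $L'$ independent of $\gamma$ such that on $\mathcal X$,
$$|T_\gamma v(r)-T_\gamma\tilde v(r)|\le
  L'\int_0^r\sup_{[0,s]}|v-\tilde v|\,ds.$$
So $T_\gamma$ is a $\frac12$-contraction for the norm
$\sup_re^{-2L'r}|v(r)|$, and its fixed point $v_\gamma$ depends
continuously on $\gamma$. We have $v_0=0$, and iterating from $0$ shows
that $v_{\gamma'}\ge v_\gamma+\gamma'-\gamma$ for $\gamma'\ge\gamma$.
Hence $\int_0^1v_\gamma=b-1$ for exactly one $\gamma$, and this $\gamma$
is positive. For it the truncation at $b$ has no effect, so
$w(r)=\int_0^rv_\gamma$ is a solution.

Conversely, if $w$ is any nondecreasing solution, then $w'$ is a fixed
point of $T_\gamma$ with $\gamma=w'(0)\le b-1$, and $w'\in\mathcal X$ by
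Gronwall's inequality. This proves uniqueness.
\end{proof}

\begin{lemma}\label{T:Pointwise}
The function $D=w'+\frac{n-1}{r}w$, with $D(0)=n\gamma$, is continuous
and nondecreasing on $[0,1]$, and
\begin{equation}\label{E:D}
D(r)=n\gamma+\kappa(r+w(r))^q-V(r).
\end{equation}
Moreover, for all $r,s\in[0,1]$,
\begin{equation}\label{E:Pointwise}
\kappa(s+w(r))^q\le V(s)+D(r)-n\gamma.
\end{equation}
\end{lemma}
\begin{proof}
By (\ref{E:ODE}), $D'\ge0$ and the two sides of (\ref{E:D}) have the same
derivative. They also agree at $0$. For fixed $r$, the derivative of
$s\mapsto V(s)-\kappa(s+w(r))^q$ is
$$q\kappa\left[(s+w(s))^{q-1}-(s+w(r))^{q-1}\right].$$
Because $w$ is nondecreasing, this is nonpositive for $s<r$ and
nonnegative for $s>r$. The minimum is therefore at $s=r$, where the value
is $n\gamma-D(r)$.
\end{proof}

Suppose now that $|\Omega|\le\omega_n$ and that $\rho\ge0$ is Lipschitz
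on $\overline\Omega$. For $t\ge0$ let $E_t=\{x\in\Omega:\rho(x)>t\}$, and
define $r(t)\in[0,1]$ by $|E_t|=\omega_nr(t)^n$. Let $\rho^*$ be the
function on $B_1$ with $\{\rho^*>t\}=B_{r(t)}$, and put
$\sigma(x)=r(\rho(x))$. In integrals over $B_1$, functions on $[0,1]$ are
regarded as radial functions.

\begin{lemma}\label{T:Levels}
If $G$ is nondecreasing on $[0,1]$, then
\begin{equation}\label{E:Rearr}
\int_\Omega\rho\,G(\sigma)\le\int_{B_1}\rho^*G.
\end{equation}
If $X$ is nondecreasing and Lipschitz on $[0,1]$ with $X(0)=0$, then
\begin{equation}\label{E:Levels}
\int_{B_1}\rho^*\left(X'+\frac{n-1}{r}X\right)\le
 \int_\Omega X(\sigma)|\nabla\rho|+X(1)\int_{\partial\Omega}\rho.
\end{equation}
\end{lemma}
\begin{proof}
By equimeasurability, the left side of (\ref{E:Rearr}) equals
$\int_{B_1}\rho^*G(r(\rho^*))$. Since $y\notin\{\rho^*>\rho^*(y)\}$, we
have $r(\rho^*(y))\le|y|$, and (\ref{E:Rearr}) follows.

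By the layer cake formula and the isoperimetric inequality, the left side
of (\ref{E:Levels}) is
$$\int_0^\infty n\omega_nr(t)^{n-1}X(r(t))\,dt\le
  \int_0^\infty X(r(t))\,\Hm(\partial E_t)\,dt.$$
The set $\partial E_t$ is contained in the union of
$\Omega\cap\{\rho=t\}$ and $\partial\Omega\cap\{\rho\ge t\}$. The first
set contributes $\int_\Omega X(\sigma)|\nabla\rho|$ by the coarea
formula, and the second contributes at most
$X(1)\int_{\partial\Omega}\rho$.
\end{proof}

We need two more standard facts. A domain has finite perimeter and its
reduced boundary lies in $\partial\Omega$. The Gauss--Green theorem (see
\cite[Chapter 5]{EG}) therefore gives
\begin{equation}\label{E:GG}
\int_\Omega\rho\dv Y\le\int_\Omega|Y||\nabla\rho|
  +\int_{\partial\Omega}|Y|\rho
\end{equation}
for every Lipschitz vector field $Y$. Also, if $\rho=|f|^p$ and $t\ge0$,
Young's inequality gives
\begin{equation}\label{E:Young}
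t|\nabla\rho|=pt|f|^{p-1}|\nabla f|\le a|\nabla f|^p+\kappa t^q\rho
\quad\mbox{a.e.}
\end{equation}

\begin{proof}[Proof of Theorem \ref{T:Main}]
Let $\Lambda=\Lambda(a,b)=n(1+\gamma)+\log Z$. We show that the
{\em deficit}
$$\delta(\Omega,f)=a\int_\Omega|\nabla f|^p+b\int_{\partial\Omega}\rho
  -\int_\Omega\rho\log\rho-\Lambda$$
is nonnegative whenever $\rho=|f|^p$ has integral $1$ and
$|\Omega|\le\omega_n$. (Domains of smaller volume will be needed in
Section \ref{S:Stability}.)

By the theorems of Brenier and McCann (see \cite[Chapters 2 and
4]{Villani}), there is a convex $\ell$-Lipschitz function $\varphi$ on
$\R^n$ whose gradient pushes $\rho1_\Omega\,dx$ forward to $\rho_0\,dx$,
and
\begin{equation}\label{E:MA}
\log\rho+\log Z+V(|\nabla\varphi|)=\log\det H
\end{equation}
a.e.\ on $\Omega\cap\{\rho>0\}$. Here $H$ is the density of the
absolutely continuous part of the distributional Hessian of $\varphi$.
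Let $\varphi_\eps$ be the standard mollifications of $\varphi$, with
Hessians $H_\eps$. Then $H_\eps\ge0$ and $|\nabla\varphi_\eps|\le\ell$
everywhere, while $\nabla\varphi_\eps\to\nabla\varphi$ and $H_\eps\to H$
a.e. By Fatou's lemma and (\ref{E:GG}),
\begin{equation}\label{E:J}
\int_\Omega\rho\tr H\le\limsup_{\eps\to0}\int_\Omega\rho\tr H_\eps\le
 J:=\int_\Omega|\nabla\varphi||\nabla\rho|+\ell\int_{\partial\Omega}\rho.
\end{equation}
For positive definite $M$ let $\Theta(M)=\tr M-n-\log\det M\ge0$. Then
$$\Xi=\int_\Omega\rho\,\Theta(H)+\left(J-\int_\Omega\rho\tr H\right)$$
is a sum of two nonnegative terms, and integrating (\ref{E:MA}) against
$\rho$ gives
\begin{equation}\label{E:Part1}
\int_\Omega\rho\log\rho+\log Z+n+\int_\Omega\rho\,V(|\nabla\varphi|)+\Xi=J.
\end{equation}
Next, Lemma \ref{T:Levels} with $G=D$ and $X=w$ gives
\begin{equation}\label{E:Part2}
\int_\Omega\rho\,D(\sigma)\le\int_\Omega w(\sigma)|\nabla\rho|
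  +(b-\ell)\int_{\partial\Omega}\rho.
\end{equation}
Finally, by (\ref{E:Young}) and (\ref{E:Pointwise}),
\begin{equation}\label{E:Part3}
\bigl(|\nabla\varphi|+w(\sigma)\bigr)|\nabla\rho|\le a|\nabla f|^p
  +\rho\bigl(V(|\nabla\varphi|)+D(\sigma)-n\gamma\bigr)
\end{equation}
a.e.\ in $\Omega$. Add (\ref{E:Part1}) and (\ref{E:Part2}), and estimate
the right side by (\ref{E:Part3}). The terms containing $V$ and $D$
cancel, leaving
\begin{equation}\label{E:Deficit}
\delta(\Omega,f)\ge\Xi\ge0.
\end{equation}

It remains to check the equality case. Let $f=\rho_0^{1/p}$ on $B_\ell$
and $\xi(r)=r+w(r)$. Then $\xi(\ell)=b$ and $V'=q\kappa\xi^{q-1}$, so
$a|\nabla f|^p=\frac{\kappa}{p-1}\xi^q\rho_0$. The divergence theorem for
the field $\rho_0(x)\xi(|x|)x/|x|$ gives
$$b\int_{\partial B_\ell}f^p=\int_{B_\ell}\rho_0\,(n+D-q\kappa\xi^q).$$
Using $q-\frac1{p-1}=1$ and (\ref{E:D}), we find
$$a\int_{B_\ell}|\nabla f|^p+b\int_{\partial B_\ell}f^p
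 =\int_{B_\ell}\rho_0\,(n+n\gamma-V)
 =\Lambda+\int_{B_\ell}\rho_0\log\rho_0.$$
An extra component on which $f=0$ changes none of these integrals. Hence
$C(a,b)=\log\omega_n-\Lambda$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{T:Pairs}]
The function $C$ is finite and is a supremum of affine functions of
$(a,b)$, so it is continuous. The supremum is attained at a pair whose
gradient and boundary integrals are both positive, so $C$ is strictly
decreasing in each variable. Compactly supported densities can have
arbitrarily large entropy, so $C(a,b)\to\infty$ as $a\to0$.

For $b\le1$, Theorem \ref{T:Main} says that equality holds in
(\ref{E:MV}). This gives (\ref{E:kappa}), and shows that $C(a,b)$
decreases to $-n(1+\log b)$ as $a\to\infty$. Together with monotonicity
in $b$, it follows that $C(\cdot,b)$ has a zero if $b>1/e$ and is
positive otherwise.
\end{proof}

\section{Stability}\label{S:Stability}

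For $p=2$ and functions vanishing on the boundary of a fixed bounded
convex domain, Jeon and Seo \cite{JS} recently proved uniqueness and
stability of the extremal in the logarithmic Sobolev inequality. Their
key fact is that the extremal is more log-concave than the Gaussian,
which is analogous to the monotonicity of $w$. For the first eigenvalue
of the Robin Laplacian, stability of the ball was proved in \cite{BFNT},
and stability of the eigenfunction in \cite{NTV}. In the following result
the function and the domain vary together.

\begin{thm}\label{T:Stability}
Let $p>1$ and $a,b>0$. There is an $\eta=\eta(n,p,a,b)>0$ such that every
normalized pair satisfies
$$\delta(\Omega,f)\ge\eta\,\inf_{z\in\R^n}\left(\int_{\R^n}
  \bigl||f(x)|^p1_\Omega(x)-\rho_0(x-z)\bigr|\,dx\right)^2.$$
In particular, if $\delta(\Omega,f)=0$ then $|f|^p1_\Omega$ is a.e.\
equal to a translate of $\rho_0$.
\end{thm}

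For $n\ge2$ the exponent $2$ cannot be lowered. Indeed, deform the
extremal pair of Theorem \ref{T:Main} by the linear map
$A_t=\mathrm{diag}(e^t,e^{-t},1,\dots,1)$. The deficit is a smooth
nonnegative function of $t$ which vanishes at $0$, so it is $O(t^2)$. On
the other hand $\rho_0$ is bounded below on $B_\ell$, and for small $t$
each translate of $B_\ell$ has volume at least a constant times $|t|$
outside the ellipsoid $A_tB_\ell$.

The plan of the proof is that of Figalli, Maggi, and Pratelli \cite{FMP}
for the isoperimetric inequality: the deficit controls the derivative of
$\nabla\varphi(x)-x$, and a Poincar\'e inequality with trace then
controls the map itself. No such inequality holds uniformly on general
domains. We derive one with an error of size $\delta$ by applying Theorem
\ref{T:Main} to pieces of $\Omega$.

In the rest of this section $(\Omega,f)$ is normalized,
$\delta=\delta(\Omega,f)$, and $K$ denotes constants depending only on
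$n,p,a,b$. Define a measure $\mu$ by
$$\mu(A)=\int_{A\cap\Omega}(\rho+|\nabla\rho|)
  +\int_{A\cap\partial\Omega}\rho.$$

\begin{lemma}\label{T:Poincare}
If $u$ is smooth on $\R^n$ and $s_0$ is a median of $u$ with respect to
$\rho1_\Omega\,dx$, then
$$\int\min\{1,|u-s_0|\}\,d\mu\le
  K\left(\delta+\int_\Omega\rho|\nabla u|\right).$$
\end{lemma}
\begin{proof}
Let $\E(A)=a\int_{A\cap\Omega}|\nabla f|^p+b\int_{A\cap\partial\Omega}\rho$.
For almost every $s>s_0$, the set $\Sigma=\Omega\cap\{u=s\}$ has finite
$\Hm$ measure and $\Hm(\partial\Omega\cap\{u=s\})=0$. Fix such an $s$ and
put
$$A_\pm=\{\pm(u-s)>0\},\qquad m_\pm=\int_{\Omega\cap A_\pm}\rho,\qquad
  P(s)=\int_\Sigma\rho\,d\Hm.$$
Then $m_++m_-=1$, $m_+\le\frac12$, and $\E(A_+)+\E(A_-)=\E(\R^n)$.

Each set $\Omega\cap A_\pm$ is empty or is a domain of volume at most
$\omega_n$. Up to an $\Hm$-null set, its boundary lies in
$\Sigma\cup(\partial\Omega\cap A_\pm)$. Applying (\ref{E:Deficit}) there
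to $m_\pm^{-1/p}f$, we get
\begin{equation}\label{E:Split}
\int_{\Omega\cap A_\pm}\rho\log\rho+\Lambda m_\pm
  +m_\pm\log\frac1{m_\pm}\le\E(A_\pm)+bP(s),
\end{equation}
which is trivially true also if $m_+=0$. Adding the two inequalities
gives
$$m_+\log2\le\delta+2bP(s).$$
On $\Omega\cap A_+$ we may instead use the parameters $(a/2,b/2)$. This
replaces $\Lambda$ by $\Lambda'=\Lambda(a/2,b/2)$ in (\ref{E:Split}) and
halves the right side. Adding the unchanged inequality for $A_-$ now
gives
$$\tfrac12\E(A_+)\le\delta+2bP(s)+(\Lambda-\Lambda')m_+.$$
By (\ref{E:Young}) with $t=1$, $\mu(A_+)\le K(m_++\E(A_+))$. Therefore
$$\mu(\{u>s\})\le K(\delta+P(s)).$$
Integrate over $s_0<s<s_0+1$ using the coarea formula, and repeat the
argument for $-u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:Stability}]
Two probability densities are at $L_1$ distance at most $2$, so we may
assume $\delta\le1$. We keep the notation of the proof of Theorem
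\ref{T:Main}, and write $\|M\|$ for the sum of the absolute values of the
eigenvalues of a symmetric matrix $M$. The elementary inequality
$t-1-\log t\ge\frac{(t-1)^2}{2\max\{1,t\}}$ implies
$\|M-I\|\le\sqrt{2n\Theta(M)}+2\Theta(M)$ for positive definite $M$. So
by (\ref{E:Deficit}),
\begin{equation}\label{E:Hess}
\int_\Omega\rho\,\|H-I\|\le K\sqrt\delta.
\end{equation}
For $M\ge0$ we have $\|M-I\|=\tr M-n+2\tr(I-M)_+$, and the last term is a
bounded continuous function of $M$. By (\ref{E:J}), dominated
convergence, and (\ref{E:Deficit}),
$$\limsup_{\eps\to0}\int_\Omega\rho\,\|H_\eps-I\|\le
 \left(J-\int_\Omega\rho\tr H\right)+\int_\Omega\rho\,\|H-I\|
 \le K\sqrt\delta.$$

Apply Lemma \ref{T:Poincare} to each coordinate of
$x-\nabla\varphi_\eps(x)$, and let $z_\eps$ be the vector of medians.
Then
$$\limsup_{\eps\to0}\int\min\{1,|x-z_\eps-\nabla\varphi_\eps(x)|\}\,d\mu(x)
  \le K\sqrt\delta.$$
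The $z_\eps$ are bounded. After passing to a subsequence and translating
$\Omega$, we may assume that $z_\eps\to0$. Let
$g(x)=\min\{1,(|x|-\ell)_+\}$. Since $\nabla\varphi_\eps\to\nabla\varphi$
a.e.\ and $|\nabla\varphi_\eps|\le\ell$ everywhere, we obtain
\begin{equation}\label{E:Close}
\int_\Omega\rho\min\{1,|x-\nabla\varphi|\}\le K\sqrt\delta,\qquad
\int g\,d\mu\le K\sqrt\delta.
\end{equation}

We first bound the mass of $\rho$ outside $B_\ell$. The Lipschitz field
$Y(x)=g(x)x/|x|$ has $\dv Y\ge0$ a.e., and $\dv Y\ge1$ where
$\ell<|x|<\ell+1$. Also $g=1$ where $|x|\ge\ell+1$. By (\ref{E:GG}) and
(\ref{E:Close}),
$$\int_{\Omega\setminus B_\ell}\rho\le\int_\Omega\rho\,(g+\dv Y)
  \le\int g\,d\mu\le K\sqrt\delta.$$
Next, at almost every $x\in\Omega\cap B_\ell$ with $\rho(x)>0$,
(\ref{E:MA}) gives
\begin{align*}
1-\frac{\rho_0}{\rho}\le\log\frac{\rho}{\rho_0}
 &=V(|x|)-V(|\nabla\varphi|)+\log\det H\\
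 &\le K\min\{1,|x-\nabla\varphi|\}+\|H-I\|,
\end{align*}
because $V$ is Lipschitz and $|x-\nabla\varphi|\le2$. By (\ref{E:Hess})
and (\ref{E:Close}), it follows that
$\int_{\Omega\cap B_\ell}(\rho-\rho_0)_+\le K\sqrt\delta$. Both densities
have mass one, so
$$\int_{\R^n}|\rho1_\Omega-\rho_0|=2\int_\Omega(\rho-\rho_0)_+
  \le K\sqrt\delta.$$
This proves both assertions.
\end{proof}

\section{Relation to isoperimetric problems}\label{S:FK}

The {\em Fraenkel asymmetry} of a domain is
$$\alpha(\Omega)=\inf_{z\in\R^n}
  \frac{|\Omega\,\triangle\,(z+B_R)|}{|\Omega|}.$$
The next result shows that the value $b=1$ in (\ref{E:Meckes}) is exactly
where the extremal domain changes.

\begin{cor}\label{T:FK}
Let $p>1$ and $a>0$. If $b\ge1$, there is an $\eta'=\eta'(n,p,a,b)>0$
such that every domain satisfies
$$c_\Omega(a,b)\le c_{B_1}(a,b)-\eta'\alpha(\Omega)^2.$$
If $0<b<1$, then $c_{B_1}(a,b)<C(a,b)$.
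\end{cor}
\begin{proof}
Let $b\ge1$, so that $c_{B_1}(a,b)=C(a,b)$. For a normalized pair and any
$z$, the integral in Theorem \ref{T:Stability} is at least
$$|(z+B_1)\setminus\Omega|\,\inf_{B_1}\rho_0\ge
  \frac{\omega_ne^{-V(1)}}{2Z}\,\alpha(\Omega).$$
Since $C(a,b)-c_\Omega(a,b)=\inf_f\delta(\Omega,f)$, the first claim
follows.

Let $b<1$, and suppose that $\delta(B_1,f_j)\to0$ for normalized
$f_j\ge0$. By (\ref{E:Deficit}) with parameters $(a/2,b/2)$,
$$\frac a2\int_{B_1}|\nabla f_j|^p\le
  \delta(B_1,f_j)+\Lambda(a,b)-\Lambda(a/2,b/2),$$
so $(f_j)$ is bounded in $W^{1,p}(B_1)$. By Theorem \ref{T:Stability}, a
subsequence converges in $L_p$ to $\rho_0^{1/p}(\cdot-z)$ for some $z$
with $z+B_b\subset B_1$. As $p>1$, the limit belongs to $W^{1,p}(B_1)$.
This is impossible, because it jumps across $B_1\cap\partial(z+B_b)$.
\end{proof}

The range $b>1$ contains the Robin Faber--Krahn inequality of
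\cite{Bossel,Daners,BD,DF} as a limit. For $\beta>0$ and
$|\Omega|=\omega_n$, let $\lambda_\beta(\Omega)$ be the infimum of
$\int_\Omega|\nabla f|^p+\beta\int_{\partial\Omega}|f|^p$ over normalized
$f$, and let $a\ge\max\{1,1/\beta\}$. Then
$$a\lambda_\beta(\Omega)\ge-C(a,a\beta)\ge
  (a-1)\lambda_\beta(B_1)-C(1,\beta).$$
The first inequality holds because entropy is nonnegative. For the
second, evaluate $C(a,a\beta)$ at its extremal on $B_1$, and bound the
entropy of that extremal by (\ref{E:TLSI}) with parameters $(1,\beta)$.
Dividing by $a$ and letting $a\to\infty$ gives
$\lambda_\beta(\Omega)\ge\lambda_\beta(B_1)$.

We close by observing that the inequality of Theorem \ref{T:Main} depends
on the ambient space only through isoperimetry. By a theorem of Brendle
\cite{Brendle}, the hypothesis below holds on every complete noncompact
manifold with nonnegative Ricci curvature and asymptotic volume ratio
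$\theta>0$.

\begin{prop}\label{T:Manifolds}
Let $\theta>0$, and let $M$ be an $n$-dimensional Riemannian manifold in
which every nonempty relatively compact open set $E$ satisfies
$$\Hm(\partial E)\ge n(\theta\omega_n)^{1/n}|E|^{1-1/n}.$$
Then for $p>1$ and $a,b>0$, inequality (\ref{E:TLSI}) holds on every
relatively compact domain $\Omega\subset M$, with
$R=(|\Omega|/(\theta\omega_n))^{1/n}$ and $c=C(a,b)$.
\end{prop}
\begin{proof}
Rescale the metric so that $R=1$, and divide both the volume and $\Hm$ by
$\theta$. This leaves (\ref{E:TLSI}) unchanged, makes
$|\Omega|=\omega_n$, and gives the isoperimetric inequality its Euclidean
form. So Lemma \ref{T:Levels} applies.

Let $\rho=|f|^p$ have integral $1$, and define $S:[0,1]\to[0,\ell]$ by
$\int_{B_{S(r)}}\rho_0=\int_{B_r}\rho^*$. Then $S$ is nondecreasing,
$S(0)=0$, $S(1)=\ell$, and
$$\rho^*=Z^{-1}e^{-V(S)}\,S'\,(S/r)^{n-1}\quad\mbox{a.e.}$$
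Since $\int_{B_r}\rho^*\ge r^n$, the ratio $S(r)/r$ is bounded below, and
so $S$ is Lipschitz. Put $X=S+w$. Using $\log t\le t-1$, then
(\ref{E:Levels}), and then (\ref{E:Young}) and (\ref{E:Rearr}), we get
\begin{align*}
\int_\Omega\rho\log\rho+\log Z+n&+\int_{B_1}\rho^*\,(V(S)+D)\\
 &\le\int_{B_1}\rho^*\left(X'+\frac{n-1}{r}X\right)\\
 &\le\int_\Omega X(\sigma)|\nabla\rho|+b\int_{\partial\Omega}\rho\\
 &\le a\int_\Omega|\nabla f|^p+b\int_{\partial\Omega}\rho
   +\kappa\int_{B_1}\rho^*X^q.
\end{align*}
By (\ref{E:Pointwise}), $\kappa X^q\le V(S)+D-n\gamma$, and the claim
follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BCFGG} F.~Bolley, D.~Cordero-Erausquin, Y.~Fujita, I.~Gentil,
and A.~Guillin. New sharp Gagliardo--Nirenberg--Sobolev inequalities and
an improved Borell--Brascamp--Lieb inequality. arXiv:1702.03090.

\bibitem{Bossel} M.-H. Bossel. Membranes \'elastiquement li\'ees:
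extension du th\'eor\`eme de Rayleigh--Faber--Krahn et de
l'in\'egalit\'e de Cheeger. {\em C. R. Acad. Sci. Paris S\'er. I Math.},
302:47--50, 1986.

\bibitem{Brendle} S.~Brendle. Sobolev inequalities in manifolds with
nonnegative curvature. {\em Comm. Pure Appl. Math.}, 76:2192--2218, 2023.

\bibitem{BD} D.~Bucur and D.~Daners. An alternative approach to the
Faber--Krahn inequality for Robin problems. {\em Calc. Var. Partial
Differential Equations}, 37:75--86, 2010.

\bibitem{BFNT} D.~Bucur, V.~Ferone, C.~Nitsch, and C.~Trombetti. The
quantitative Faber--Krahn inequality for the Robin Laplacian. {\em J.
Differential Equations}, 264:4488--4503, 2018.

\bibitem{BG} D.~Bucur and A.~Giacomini. Faber--Krahn inequalities for the
Robin-Laplacian: a free discontinuity approach. {\em Arch. Ration. Mech.
Anal.}, 218:757--824, 2015.

\bibitem{Cordero} D.~Cordero-Erausquin. Some applications of mass
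transport to Gaussian-type inequalities. {\em Arch. Ration. Mech. Anal.},
161:257--269, 2002.

\bibitem{CNV} D.~Cordero-Erausquin, B.~Nazaret, and C.~Villani. A
mass-transportation approach to sharp Sobolev and Gagliardo--Nirenberg
inequalities. {\em Adv. Math.}, 182:307--332, 2004.

\bibitem{DF} Q.~Dai and Y.~Fu. Faber--Krahn inequality for Robin problems
involving $p$-Laplacian. {\em Acta Math. Appl. Sin. Engl. Ser.},
27:13--28, 2011.

\bibitem{Daners} D.~Daners. A Faber--Krahn inequality for Robin problems
in any space dimension. {\em Math. Ann.}, 335:767--785, 2006.

\bibitem{DD} M.~Del Pino and J.~Dolbeault. The optimal Euclidean
$L^p$-Sobolev logarithmic inequality. {\em J. Funct. Anal.},
197:151--161, 2003.

\bibitem{EG} L.~C. Evans and R.~F. Gariepy. {\em Measure Theory and Fine
Properties of Functions}. CRC Press, 1992.

\bibitem{FMP} A.~Figalli, F.~Maggi, and A.~Pratelli. A mass
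transportation approach to quantitative isoperimetric inequalities.
{\em Invent. Math.}, 182:167--211, 2010.

\bibitem{Gentil} I.~Gentil. The general optimal $L^p$-Euclidean
logarithmic Sobolev inequality by Hamilton--Jacobi equations. {\em J.
Funct. Anal.}, 202:591--599, 2003.

\bibitem{JS} E.~Jeon and J.~Seo. Uniqueness and stability for the
logarithmic Sobolev inequality on bounded convex domains.
arXiv:2612.47647.

\bibitem{MV1} F.~Maggi and C.~Villani. Balls have the worst best Sobolev
inequalities. {\em J. Geom. Anal.}, 15:83--121, 2005.

\bibitem{MV2} F.~Maggi and C.~Villani. Balls have the worst best Sobolev
inequalities. Part II: variants and extensions. {\em Calc. Var. Partial
Differential Equations}, 31:47--74, 2008.

\bibitem{Meckes} M.~W. Meckes. Some remarks on transportation cost and
related inequalities. arXiv preprint, May 2004.

\bibitem{NTV} C.~Nitsch, C.~Trombetti, and F.~Villone. A quantitative
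Robin Faber--Krahn inequality in terms of eigenfunction distance.
arXiv:2610.28032.

\bibitem{Villani} C.~Villani. {\em Topics in Optimal Transportation}.
Graduate Studies in Mathematics 58. American Mathematical Society, 2003.

\bibitem{Zugmeyer} S.~Zugmeyer. Entropy flows and functional inequalities
in convex sets. arXiv:2001.02578.

\end{thebibliography}

\end{document}
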